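# The Price of Uncertainty for Rank-Based Algorithms for the Constrained $k$-Means Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The algorithm of Lu, Tang, Xing and Tang for the uncertain constrained $k$-means problem outputs $O(n)$ candidate sets of centers for fixed $k$ and $\epsilon$. It is *rank-based*: it only forms weighted centroids and ranks the input variables by their expected distance to a set of such centroids. We determine how far the factor $n$ can be reduced by rank-based algorithms, with no limit on the number of rankings. Fix $k\ge2$ and $0<\epsilon<1$ such that $\epsilon(k-1)$ is not an integer. Then $\Theta((\log n)^{\lceil(1-\epsilon)(k-1)\rceil})$ candidate sets are necessary and sufficient for a $(1+\epsilon)$-approximation. In contrast, a number independent of $n$ suffices if $\epsilon>1$ or if the points are certain. Uncertain points are thus strictly harder than certain points in this model, although the uncertain problem reduces to the certain one when coordinates are available. The same bounds hold when the ranking uses the $p$-th moment of the distance with $1\le p\le2$. For $p>2$ the optimal number is a power of $n$, whose exponent we find exactly.

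**Keywords:** uncertain constrained $k$-means; candidate sets; rank-based algorithms; lower bounds

## 1. Introduction

In the $k$-means problem, $n$ points of $\mathbb R^d$ are to be split into $k$ clusters with the smallest sum of squared distances to the cluster centroids. Constraints such as capacities can prevent a point from joining its nearest center. Ding and Xu [1] handled all constraints at once by generating a collection of candidate sets of centers and then finding the best feasible partition for each candidate. The size of the collection is the number of constrained assignment problems that must be solved.

Two techniques produce such collections. The first, going back to Kumar, Sabharwal and Sen [2], samples uniformly and prunes points that are close to the centers already found. It is used in [1,3], and the collection in [1] has size polylogarithmic in $n$. The second samples with probability proportional to squared distance. With it, Bhattacharya, Jaiswal and Kumar [4] obtained size $2^{\tilde O(k/\epsilon)}$. They also proved a lower bound of $2^{\tilde\Omega(k/\sqrt\epsilon)}$. Neither of these two bounds depends on $n$.

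Lu, Tang, Xing and Tang [5] applied the first technique to points that are random variables. Their algorithm **cMeans** has a stated collection size of $O((1891ek/\epsilon^2)^{8k/\epsilon}n)$. It needs very little information about the input. It forms centroids, and it uses expected distances only to decide which half of the variables is farther from the current centers.

If the coordinates of the means are available, the uncertain problem reduces to the certain one [6,7], and [4] removes the factor $n$. We ask whether it can be removed using only the two operations of **cMeans**. It can for certain points, and it cannot for uncertain points when $\epsilon<1$. The table gives the optimal collection size for fixed $k\ge2$ and $\epsilon$ (Theorem 1). Here $p$ is the moment of the distance used for ranking, so **cMeans** has $p=1$.

| Setting | Optimal size |
|---|---|
| Uncertain points, $1\le p\le2$, $\epsilon<1$, $\epsilon(k-1)\notin\mathbb Z$ | $\Theta((\log n)^{\lceil(1-\epsilon)(k-1)\rceil})$ |
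| Uncertain points, $1\le p\le 2$, $\epsilon>1$ | $\Theta(1)$ |
| Certain points, any $\epsilon>0$ | $\Theta(1)$ |
| Either kind, $1\le p\le2$, centroid weights with a common denominator independent of $n$ | $\Theta((\log n)^{k-1})$ |
| Uncertain points, $p>2$ | $\Theta(n^\kappa)$ for an explicit $\kappa\ge(k-1)/\epsilon$ |

At the $k-1$ values $\epsilon=j/(k-1)\le1$, our bounds for the setting of the first row differ by a factor $\log n$. We do not optimize the constants depending on $k$ and $\epsilon$, which are larger than those in [5].

The closest lower bounds come from ordinal clustering. Burkhardt et al. [8] study unconstrained clustering in a metric space in which each point ranks the others, and Raychaudhury et al. [9] study comparisons between pairs of distances. We borrow from these works the idea of hiding the scale of distances behind a fixed ranking. Their rankings involve input points only. Ours may refer to arbitrary weighted centroids, and on certain points these reveal the hidden scale.

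Section 2 defines the model, and Section 3 outlines the proofs. Sections 4 and 5 present and analyze the algorithm. Section 6 proves the lower bounds and the main theorem, and Section 7 concludes.

## 2. Preliminaries

The input consists of random variables $X_1,\dots,X_n$ in $\mathbb R^d$ with finite moments of order $\max(2,p)$. The dimension is arbitrary. Write
$$x_i=\mathbb EX_i,\qquad v_i=\mathbb E\|X_i-x_i\|^2,\qquad V=\sum_iv_i .$$
The input is *certain* if $V=0$.

**Definition 1.** *Let $P=\{P_1,\dots,P_k\}$ be a partition of $[n]$ into nonempty clusters, with sizes $n_j$ and centroids $m_j=\frac1{n_j}\sum_{i\in P_j}x_i$. A candidate set is a multiset $C$ of $k$ points. Define*
$$\mathrm{cost}(P,C)=\min\sum_{j=1}^k\sum_{i\in P_j}\mathbb E\|X_i-c_j\|^2,$$
*where the minimum is over the orderings $c_1,\dots,c_k$ of $C$. Put $\mathrm{cost}(P)=\mathrm{cost}(P,\{m_1,\dots,m_k\})$. We say that $C$ is good for $P$ if $\mathrm{cost}(P,C)\le(1+\epsilon)\,\mathrm{cost}(P)$.*

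**Definition 2.** *Let $\rho_i(c)=(\mathbb E\|X_i-c\|^p)^{1/p}$ and $\mathrm{dist}(X_i,C)=\min_{c\in C}\rho_i(c)$. A rank-based algorithm is a randomized algorithm with the following access to the input.*

- *It names a center $\sum_i\lambda_ix_i$ by its weights, which are nonnegative and sum to $1$.*
- *A query names a finite set $C$ of centers. The answer is the order, including ties, of the numbers $\mathrm{dist}(X_i,C)$, $i\in[n]$.*
- *After finitely many adaptive queries, it outputs a collection of candidate sets, also named by weights.*

*The algorithm is $(1+\epsilon)$-approximate if, for every input and every partition $P$, the collection contains a good set for $P$ with probability at least $1/2$. Let $L_p(n,k,\epsilon)$ be the least worst-case collection size of such an algorithm.*

As in [1,4,5], every partition must be served because the constraints can make any partition optimal. The algorithm **cMeans** is rank-based with $p=1$, and its weights are multiples of $(\epsilon/6)^k$. Any success probability depending only on $k$ and $\epsilon$ can be raised to $1/2$ by a constant number of repetitions.

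**Lemma 1.** *For every point $c$, we have $\mathbb E\|X_i-c\|^2=\|x_i-c\|^2+v_i$ and*
$$\sum_{i\in P_j}\mathbb E\|X_i-c\|^2=\sum_{i\in P_j}\mathbb E\|X_i-m_j\|^2+n_j\|c-m_j\|^2. \tag{1}$$
*In particular, $\mathrm{cost}(P)\ge V$. Each $\rho_i$ is continuous, and for $1\le p\le2$,*
$$\|x_i-c\|\le\rho_i(c)\le\sqrt{\|x_i-c\|^2+v_i}. \tag{2}$$

**Proof.** The identities follow by expanding the squares. Continuity follows from Minkowski's inequality, and (2) from Jensen's inequality. □

The first part of the next lemma is due to Inaba, Katoh and Imai [10].

**Lemma 2.** *Let $\mathcal D'$ be a distribution on $[n]$. Suppose that $x_b$, for $b\sim\mathcal D'$, has mean $\tilde m$ and satisfies $\mathbb E\|x_b-z\|^2\le S$ for some point $z$. Let $c$ be the average of $x_b$ over $M$ independent draws. Then $\mathbb E\|c-\tilde m\|^2\le S/M$. If the draws come instead from a distribution $\mathcal D$ with $\mathcal D\ge\beta\mathcal D'$ pointwise, then $\|c-\tilde m\|^2\le2S/M$ with probability at least $\beta^M/2$.*

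**Proof.** The variance of $x_b$ is at most $S$, and variances of independent vectors add. By Markov's inequality, the last event has probability at least $1/2$ under $\mathcal D'$. Every sequence of draws is at least $\beta^M$ times as likely under $\mathcal D$. □

## 3. Overview of Our Method

Process the clusters from largest to smallest, keeping a few input points, called *anchors*, that serve the earlier clusters within a constant factor. If $n_j$ is known within a factor of two, then one ranking and a constant number of samples find $m_j$ accurately with constant probability. This step follows [1–5], including the replacement of pruned points by nearby anchors. Guessing $n_j$ costs a factor $\log n$ for every cluster except the largest.

The new step avoids the guess. We place one center near $x_i$, slide a second center toward an anchor $x_a$, and watch for $X_i$ and $X_a$ to exchange ranks. This either measures $\|x_i-x_a\|$ in a unit common to all pairs, or shows that this distance is at most about $\sqrt{v_i}$.

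Consequently, either $n_j$ lies near one of constantly many known values, or a combination of anchors serves $P_j$ with an excess cost of at most about the total variance of its variables. We therefore pay the factor $\log n$ for only $s$ clusters, chosen to have the largest total variance. The remaining excess is at most about $(1-\frac{s}{k-1})V$.

The lower bound shows that this trade-off is optimal. Noise of variance slightly above $\|x_i\|^2$ can make every query return the same ranking. Each of $k-1$ clusters is then hidden among $\Theta(\log n)$ groups, and each missed cluster adds almost $V/(k-1)$ to the cost.

We do not use the analysis in [5]. Its inequalities (32) and (67) bound an expected squared distance by the square of a bound on the expected distance, which is not valid in general. We rely on (2) instead.

## 4. Our Algorithm rMeans

In Sections 4 and 5, assume $1\le p\le2$ and $k\ge2$. Fix $0<\eta\le1/8$ and put
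$$M=\lceil24\eta^{-2}\rceil,\qquad H=\lceil6k\eta^{-2}\rceil,\qquad G=\lceil2\cdot10^5k\eta^{-8}\rceil,\qquad\beta=\frac1{4H}.$$
Let $R$ be the diameter of $\{x_1,\dots,x_n\}$. The algorithm does not know $R$.

**Lemma 3.** *Given $i,a\in[n]$, finitely many queries determine a number $g(i,a)\in\{0,1,\frac12,\frac14,\dots\}$ such that, with $r=\|x_i-x_a\|$:*

1. *$R\,g(i,a)\le2\sqrt{r^2+v_i}$;*
2. *either $g(i,a)=0$ and $(1-2\eta)r^2\le v_i$, or $\eta r\le4R\,g(i,a)+\sqrt{v_a}$.*

**Proof.** Query the single center $y=(1-\eta)x_i+\eta x_a$. If $\rho_i(y)>\rho_a(y)$, set $g(i,a)=0$. By (2), $(1-\eta)^2r^2\le\eta^2r^2+v_i$, so both claims hold.

Now suppose $\rho_i(y)\le\rho_a(y)$. Say that $\tau\in[0,1]$ *passes* if, for some $b\in[n]$, the set
$$C=\{y,\ (1-\tau)x_a+\tau x_b\}$$
satisfies $\mathrm{dist}(X_i,C)\le\mathrm{dist}(X_a,C)$. Otherwise $\tau$ *fails*. Testing one value takes $n$ queries.

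If $\tau$ passes, then (2) gives $\min(\eta r,\ r-\tau R)\le\tau R+\sqrt{v_a}$. Hence
$$\eta r\le2\tau R+\sqrt{v_a}. \tag{3}$$
If $\tau$ fails, choose $b$ with $\|x_b-x_a\|\ge R/2$. Then
$$\mathrm{dist}(X_a,C)<\mathrm{dist}(X_i,C)\le\rho_i(y)\le\rho_a(y).$$
So $\mathrm{dist}(X_a,C)$ is attained at the second center, and (2) gives
$$\tau R/2\le\rho_i(y)\le\sqrt{r^2+v_i}. \tag{4}$$

If $0$ passes, set $g(i,a)=0$ and apply (3). Otherwise all sufficiently small $\tau$ fail, by continuity. Let $g(i,a)$ be the first failing value in the sequence $1,\frac12,\frac14,\dots$. The first claim follows from (4). If $g(i,a)<1$, the second claim is (3) with $\tau=2g(i,a)$. If $g(i,a)=1$, it follows from $r\le R$. □

For a nonempty set $A\subseteq[n]$ of anchors, define
$$r_i=\min_{a\in A}\|x_i-x_a\|,\qquad h_i=R\min_{a\in A}g(i,a),\qquad\nu=\max_{a\in A}\sqrt{v_a}.$$
Apply the first claim of Lemma 3 to the anchor attaining $r_i$, and the second to the anchor attaining $h_i$. This gives
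$$h_i^2\le4(r_i^2+v_i), \tag{5}$$
$$\text{either } h_i=0\text{ and }(1-2\eta)r_i^2\le v_i,\qquad\text{or }\ \eta r_i\le4h_i+\nu. \tag{6}$$

A *ring* of radius $h>0$ is a nonempty set $Z=\{i:h_i=h\}$. Its *mass* is $|Z|h^2$. Grouping by dyadic distance is familiar from coreset constructions [11]. The algorithm can find the rings and sort them by mass, because $R$ is a common factor.

For $t\ge1$, let $\mathcal S(A,t)$ consist of those integers $1,2,4,\dots$ that lie within a factor $2G$ of $t$ or of the cardinality of one of the $G$ heaviest rings. If $A=\emptyset$, there are no rings. The size of $\mathcal S(A,t)$ is bounded in terms of $k$ and $\eta$.

**Algorithm 1: rMeans$(k,s,\eta)$**, where $0\le s\le k-1$.

1. Set $A=\emptyset$ and $t=n$. Choose a uniformly random $s$-subset $J$ of $\{2,\dots,k\}$.
2. For $j=1,\dots,k$:
   - (a) If $j\in J$, choose $u$ uniformly from $\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$. Otherwise choose $u$ uniformly from $\mathcal S(A,t)\cup\{0\}$.
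   - (b) If $A=\emptyset$, let $\mathcal D$ be uniform on $[n]$. If $A\ne\emptyset$ and $u=0$, let $\mathcal D$ be uniform on $A$. Otherwise query $\{x_a:a\in A\}$, let $Q$ consist of the $\min(n,Hu)$ farthest indices, and let $\mathcal D$ be the average of the uniform distributions on $Q$ and on $A$.
   - (c) Draw $M$ indices $b$ independently from $\mathcal D$, and let $c_j$ be the average of their means $x_b$.
   - (d) If $u>0$, draw one more index from $\mathcal D$, add it to $A$, and set $t=u$.
3. Output $\{c_1,\dots,c_k\}$.

The collection consists of the outputs of independent runs.

## 5. Analysis of Our Algorithm rMeans

Fix a partition $P$ with $n_1\ge\dots\ge n_k$. Put $W=\mathrm{cost}(P)$ and $V_j=\sum_{i\in P_j}v_i$. For $i\in P_j$, put $w_i=\|x_i-m_j\|^2+v_i$, so that $\sum_iw_i=W$. We may assume $R>0$, since otherwise every output is optimal.

**Lemma 4.** *With probability $\Omega_{k,\eta}((\log n)^{-s})$, one run of **rMeans** outputs a set $C$ with*
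$$\mathrm{cost}(P,C)\le(1+24k\eta)W+\Big(1-\frac{s}{k-1}\Big)V.$$

We prove this by induction over the rounds, using Lemmas 5–7. The initial state is *valid for round $1$*. For $j\ge2$, a state $(A,t)$ with $A\neq\emptyset$ is *valid for round $j$* if:

- (I) $\sum_{i\in P_l}(r_i^2+v_i)\le5W$ for every $l<j$;
- (II) $t$ is a power of two, $t\ge n_{j-1}$, and $v_a\le4W/t$ for every $a\in A$.

Consider round $j$ in a valid state. Put $\sigma=\sqrt{W/n_j}$, and let $t_j$ be the power of two in $[n_j,2n_j)$.

For $j\ge2$, let $\bar r$ be the average of $r_i$ over $P_j$. The distance to the anchors is a 1-Lipschitz function, so the variance of $r_i$ over $P_j$ is at most the average of $\|x_i-m_j\|^2$. Thus
$$\frac1{n_j}\sum_{i\in P_j}(r_i^2+v_i)\le\bar r^2+\sigma^2. \tag{7}$$
Call $P_j$ *covered* if $j\ge2$ and $\bar r\le\sqrt{V_j/n_j}+7\eta\sigma$.

### 5.1. Analysis for Case 1: $P_j$ Is Covered

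**Lemma 5.** *If $P_j$ is covered and $u=0$, then the state remains valid for round $j+1$. With probability at least $\beta^M/2$, we have $n_j\|c_j-m_j\|^2\le V_j+24\eta W$.*

**Proof.** Since $\bar r\le2\sigma$, inequality (7) gives (I) for $l=j$. Condition (II) persists.

Let $\mathcal D'$ be the distribution of an anchor nearest to $x_i$, for a uniform $i\in P_j$. Its mean $\tilde m$ satisfies $\|\tilde m-m_j\|\le\bar r$. Its second moment about $m_j$ is at most $2\cdot5\sigma^2+2\sigma^2=12\sigma^2$. Since $|A|\le k$, we have $\mathcal D\ge\beta\mathcal D'$.

By Lemma 2, $\|c_j-\tilde m\|\le\eta\sigma$ with probability at least $\beta^M/2$. In that event,
$$n_j\|c_j-m_j\|^2\le\big(\sqrt{V_j}+8\eta\sqrt W\big)^2\le V_j+24\eta W.\qquad\square$$

### 5.2. Analysis for Case 2: $P_j$ Is Not Covered

**Lemma 6.** *If $P_j$ is not covered, then $t_j\in\mathcal S(A,t)$.*

**Proof.** For $j=1$, this follows from $n/k\le n_1\le n=t$. Let $j\ge2$. If $\nu>\eta^2\sigma$, then (II) gives $W>0$ and $n_j\le t<4\eta^{-4}n_j$, which suffices. So assume $\nu\le\eta^2\sigma$.

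*Step 1: some ring has cardinality comparable to $n_j$ and large mass.* Since $(1-2\eta)^{-1/2}\le1+2\eta$, inequality (6) gives
$$r_i\le(1+2\eta)\sqrt{v_i}+4h_i/\eta+\eta\sigma .$$
Let $\mu$ be the average of $h_i$ over $P_j$. Averaging, and using $V_j\le W$, we get
$$\bar r\le\sqrt{V_j/n_j}+3\eta\sigma+4\mu/\eta. \tag{8}$$
As $P_j$ is not covered, $\mu>\eta^2\sigma$. Substituting this in (8) gives $\bar r\le2\eta^{-2}\mu$. By (5) and (7), the average of $h_i^2$ over $P_j$ is at most $20\eta^{-4}\mu^2$.

Values $h_i>80\eta^{-4}\mu$ therefore contribute at most $\mu/4$ to the average $\mu$. Values $h_i<\mu/2$ contribute at most $\mu/2$. The remaining values contribute at least $\mu/4$. Distinct radii differ by a factor of at least two, so the distinct remaining radii sum to at most $160\eta^{-4}\mu$. Hence some ring $Z$, of radius $h$, satisfies
$$|Z\cap P_j|\ge\frac{\eta^4n_j}{640},\qquad h\ge\frac\mu2>\frac{\eta^2\sigma}2 .$$
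Its mass exceeds $\eta^8W/2560$.

By (5) and (I), the sum of $h_i^2$ over $P_1\cup\dots\cup P_{j-1}$ is at most $20kW$. The other clusters contain at most $kn_j$ indices. Thus
$$\frac{\eta^4n_j}{640}\le|Z|\le kn_j+\frac{20kW}{h^2}\le81k\eta^{-4}n_j. \tag{9}$$

*Step 2: at most $G$ rings have mass exceeding $\eta^8W/2560$.* For $l\ge j$, let $d_l=\min_{a\in A}\|m_l-x_a\|$. Call an index $i$ *regular* if it lies in a cluster $P_l$ with $l\ge j$ and $d_l>2\sqrt{w_i}+\sigma$.

A regular index has $d_l/2\le r_i\le3d_l/2$ and $v_i\le d_l^2/4$. So $h_i\le4d_l$ by (5). If $h_i>0$, then (6) gives
$$4h_i\ge\eta d_l/2-\eta^2\sigma\ge\eta d_l/4 .$$
Hence at most $k(7+\log_2(1/\eta))$ rings contain a regular index.

Any other index $i\in P_l$ with $l\ge j$ has $r_i\le3\sqrt{w_i}+\sigma$, and so $h_i^2\le76w_i+8\sigma^2$ by (5). Including the earlier clusters, the sum of $h_i^2$ over all indices that are not regular is at most
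$$76W+8kW+20kW\le66kW.$$
Therefore at most $66\cdot2560\,k\eta^{-8}$ rings without a regular index have mass exceeding $\eta^8W/2560$. If $W=0$, there are none. The two counts sum to at most $G$.

So $Z$ is among the $G$ heaviest rings, and (9) puts $t_j$ within a factor $2G$ of $|Z|$. □

The next lemma applies whether or not $P_j$ is covered.

**Lemma 7.** *Suppose $u=t_j$. With probability at least $\beta^{M+1}/4$, we have $n_j\|c_j-m_j\|^2\le4\eta^2W$ and the new state is valid for round $j+1$.*

**Proof.** We assign a *proxy* to every $i\in P_j$. For $j=1$, each index is its own proxy.

For $j\ge2$, by (2) and (I), at most $5k\eta^{-2}n_j+kn_j\le Hu$ indices have $\mathrm{dist}(X_i,\{x_a:a\in A\})>\eta\sigma$. All of them lie in $Q$. Hence $r_i\le\eta\sigma$ for $i\notin Q$, again by (2). Let the proxy of $i$ be $i$ itself if $i\in Q$, and a nearest anchor otherwise.

Let $\mathcal D'$ be the distribution of the proxy of a uniform $i\in P_j$. Then $\mathcal D\ge\beta\mathcal D'$. For $j=1$ this holds because $n_1\ge n/k$. For $j\ge2$ it holds because
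$$\mathcal D'(b)\le\frac{\mathbf 1[b\in Q]}{n_j}+\mathbf 1[b\in A],\qquad\mathcal D(b)\ge\frac{\mathbf 1[b\in Q]}{4Hn_j}+\frac{\mathbf 1[b\in A]}{2k}.$$

Passing to proxies moves each mean by at most $\eta\sigma$. So the mean under $\mathcal D'$ is within $\eta\sigma$ of $m_j$, and the second moment about $m_j$ is at most $(1+\eta)^2\sigma^2$. By Lemma 2, $\|c_j-m_j\|\le2\eta\sigma$ with probability at least $\beta^M/2$.

At least half of the indices $i\in P_j$ have $w_i\le2\sigma^2$. Independently of $c_j$, with probability at least $\beta/2$, the index $a$ drawn in step (d) is the proxy of such an index. Then $\|x_a-m_j\|\le(\sqrt2+\eta)\sigma\le2\sigma$, so (1) gives (I) for $l=j$. Adding an anchor preserves (I) for $l<j$.

Finally, either $a$ is an old anchor or $v_a\le2\sigma^2\le4W/t_j$. The old anchors still satisfy (II), because $t_j\le t$ when $j\ge2$. □

### 5.3. Collection Size Analysis

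**Proof of Lemma 4.** With probability at least $2^{-k}$, the set $J$ indexes $s$ largest values among $V_2,\dots,V_k$. In round $j$, call $u$ *correct* if

- $u=0$, in the case that $j\notin J$ and $P_j$ is covered;
- $u=t_j$, in all other cases.

Given a valid state, the choice is correct with probability at least $1/(\log_2n+2)$ if $j\in J$. By Lemma 6, it is correct with probability $\Omega_{k,\eta}(1)$ if $j\notin J$. Given a correct choice, the conclusion of Lemma 5 or Lemma 7 holds with probability at least $\beta^{M+1}/4$.

So all rounds succeed with probability $\Omega_{k,\eta}((\log n)^{-s})$. Since $P_1$ is never covered, we then have
$$\sum_jn_j\|c_j-m_j\|^2\le24k\eta W+\sum_{j\ge2,\ j\notin J}V_j\le24k\eta W+\Big(1-\frac s{k-1}\Big)V.$$
Now apply (1). □

Thus $O_{k,\eta}((\log n)^s)$ independent runs achieve the bound of Lemma 4 with probability at least $1/2$.

## 6. Lower Bounds

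Each lower bound uses a random input for which the answer to every query is fixed in advance. The weights output by the algorithm are then independent of the input. If every fixed $k$-tuple of weight vectors is good with probability at most $\pi$, a union bound shows that the collection must have size at least $1/(2\pi)$.

We bound $\pi$ by a second union bound. For a uniformly random $b$-subset $\Theta$ of an $N$-set and a fixed subset $E$,
$$\Pr\big[\,|\Theta\cap E|\ge s\,\big]\le(|E|\,b/N)^s. \tag{10}$$

Throughout, $n$ is sufficiently large. Lemmas 8 and 9 use the same groups. Given an integer $B\ge2$, let $T=\lfloor\log_Bn\rfloor$. For $1\le q\le T$, group $q$ has $B^{T-q}$ indices. The remaining indices form group $0$, which is nonempty. We write $\lambda^{(q)}$ for the total weight that a center gives to group $q$. The *hidden* groups are indexed by a uniformly random $(k-1)$-subset $\Theta$ of $[T]$.

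### 6.1. Uncertain Points

**Lemma 8.** *Let $p\ge1$, $0<\epsilon<1$ and $s=\lceil(1-\epsilon)(k-1)\rceil$. Then $L_p(n,k,\epsilon)=\Omega((\log n)^s)$. This holds in dimension $k$, even if only the optimal unconstrained partition must be served.*

**Proof.** Since $k-s>\epsilon(k-1)$, we can choose $\gamma\in(0,1)$ and $B$, depending only on $k$ and $\epsilon$, such that
$$(k-s)(1-\gamma)^2>\epsilon(k-1)\Big(1+\frac4{B-1}\Big). \tag{11}$$
For $0\le q\le T$, put
$$a_q=B^q\,\mathbf 1[q\in\Theta],\qquad\omega_q=q+a_q+2\sum_{l<q}a_l .$$
Let $\mathbf e_0$ and $\mathbf e_q$, $q\in\Theta$, form an orthonormal basis of $\mathbb R^k$. A variable in group $q$ has mean $\sqrt{a_q}\,\mathbf e_q$ if $q\in\Theta$, and mean $0$ otherwise. It equals its mean plus $\pm\sqrt{\omega_q}\,\mathbf e_0$, with a uniformly random sign.

*The ranking is fixed.* Every center $c$ is orthogonal to $\mathbf e_0$. For $X_i$ in group $q$, both outcomes therefore satisfy
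$$\|X_i-c\|^2-\|c\|^2=a_q(1-2\lambda^{(q)})+\omega_q\in\Big[q+2\sum_{l<q}a_l,\ \ q+2\sum_{l\le q}a_l\Big].$$
These intervals are disjoint and increase with $q$. Thus $\rho_i(c)$ increases strictly with the group number for every $c$, and so does its minimum over any finite $C$. Every query returns the groups in the order $0,1,\dots,T$, with ties exactly within groups.

*The optimum.* The means take $k$ distinct values. The optimal partition collects equal means and has cost
$$V=\sum_{q=1}^TB^{T-q}\omega_q\le B^T\Big(\frac2{B-1}+(k-1)+\frac{2(k-1)}{B-1}\Big)\le(k-1)B^T\Big(1+\frac4{B-1}\Big).$$

*A fixed candidate is rarely good.* Let $E$ be the set of groups to which some center of the candidate gives weight at least $\gamma$. Then $|E|\le k/\gamma$.

If $q\in\Theta\setminus E$, every center has squared distance at least $(1-\gamma)^2B^q$ from the mean of group $q$. This group then adds at least $(1-\gamma)^2B^T$ to the cost beyond $V$. By (11), a good candidate has fewer than $k-s$ such groups, so $|\Theta\cap E|\ge s$. By (10), this has probability at most $(k^2/(\gamma T))^s$. □

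The lemma also holds for variables with densities, as assumed in [5]. Add to each variable independent noise that is uniform in a sufficiently small ball about the origin. The means and the ties within groups are unchanged. The strict inequalities between groups persist, and (11) absorbs the increase in $V$.

### 6.2. Weights of Bounded Precision

Lemma 3 uses arbitrarily small weights. The next lemma shows that unbounded precision is needed to go below the exponent $k-1$.

**Lemma 9.** *Fix $\epsilon>0$ and an integer $D\ge1$. A $(1+\epsilon)$-approximate rank-based algorithm whose query weights are multiples of $1/D$ needs $\Omega((\log n)^{k-1})$ candidate sets, even on certain inputs.*

**Proof.** Let $\Gamma=2D^2$, and choose an integer $B>8k\Gamma(1+\epsilon)$. Put $a_0=1$. For $q\ge1$, put $a_q=B^q$ if $q\in\Theta$, and $a_q=\Gamma a_{q-1}$ otherwise. Then $a_q\ge\Gamma a_{q-1}$ for all $q\ge1$. Place group $0$ at the origin and group $q\ge1$ at $\sqrt{a_q}\,\mathbf e_q$, where $\mathbf e_1,\dots,\mathbf e_T$ are orthonormal.

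The squared distance from group $q$ to a center is
$$\sum_{l=1}^T\big(\mathbf 1[l=q]-\lambda^{(l)}\big)^2a_l.$$
For queried centers, the difference of two such expressions has coefficients in $D^{-2}\mathbb Z\cap[-1,1]$. Since $\sum_{1\le l<q}a_l<a_q/D^2$ for every $q\ge1$, its sign is that of its last nonzero coefficient. So no answer depends on $\Theta$.

Make each hidden group a cluster, and put all other indices in one cluster. Consider $q\in[T]\setminus\Theta$, and let $l$ be the largest element of $\Theta\cup\{0\}$ below $q$. Serving group $q$ from the origin costs $B^T(\Gamma/B)^{q-l}$. The partition therefore costs at most
$$2k\Gamma B^{T-1}<\frac{B^T}{4(1+\epsilon)}.$$
A hidden group that receives weight less than $1/2$ from every center costs more than $B^T/4$. A fixed candidate gives weight at least $1/2$ to at most $2k$ groups. By (10), it is good with probability at most $(2k^2/T)^{k-1}$. □

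### 6.3. Higher Moments

Define
$$\kappa=\min\Big\{\sum_{j=2}^kM_j:\ M_2,\dots,M_k\in\mathbb Z_{\ge1},\ \ \sum_{j=2}^k\frac1{M_j}\le\epsilon(k-1)\Big\}.$$
By the Cauchy–Schwarz inequality, $\kappa\ge(k-1)/\epsilon$. Equality holds when $1/\epsilon$ is an integer.

**Lemma 10.** *For $2<p<\infty$ and $\epsilon>0$, we have $L_p(n,k,\epsilon)=\Theta(n^\kappa)$.*

**Proof.** *Upper bound.* No queries are needed. Let $P_1$ be a largest cluster, and put $\Delta_j=\sum_{i\in P_j}\|x_i-m_j\|^2$. Take integers $M_j$ attaining $\kappa$. Averaging over their orderings shows that some ordering satisfies
$$\sum_{j\ge2}\Delta_j/M_j\le\epsilon\sum_{j\ge2}\Delta_j.$$
By Lemma 2, some average $c_j$ of $M_j$ means satisfies $n_j\|c_j-m_j\|^2\le\Delta_j/M_j$. Enumerate all $n^\kappa$ choices of these tuples.

For the largest cluster, put $M_1=\lceil2/\epsilon\rceil$. By Lemma 2, the average $c_1$ of $M_1$ uniformly drawn means satisfies $n_1\|c_1-m_1\|^2\le\epsilon\Delta_1$ with probability at least $k^{-M_1}/2$. So constantly many trials for $c_1$ suffice.

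*Lower bound.* Only finitely many positive integer vectors have $\sum_{j\ge2}M_j<\kappa$. We can thus choose an integer $z\ge2$ such that
$$\sum_{j\ge2}\frac1{M_j}\le\epsilon(k-1)+\frac{2k}z\quad\Longrightarrow\quad\sum_{j\ge2}M_j\ge\kappa. \tag{12}$$
Put $\gamma=1/(2z(z+1))$, and choose $F>0$ with $F^2\gamma^2>\epsilon(k-1)$.

Let $P_2,\dots,P_k$ be uniformly random disjoint $z$-subsets of $[n]$, and let $P_1$ contain the rest. Take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_n,\mathbf f_2,\dots,\mathbf f_k$. Set $x_i=0$ on $P_1$, and $x_i=F\mathbf f_j+\mathbf e_i$ on $P_j$ for $j\ge2$.

Put $\Lambda=(2F+2)^p+2$. For a large number $U$, let $X_i=x_i\pm U\mathbf e_0$, with a uniform sign, with total probability $i\Lambda U^{-p}$. Otherwise let $X_i=x_i$. As $U\to\infty$, uniformly over centers $c$,
$$\rho_i(c)^p\to\|x_i-c\|^p+i\Lambda,\qquad v_i=i\Lambda U^{2-p}\to0 .$$
Since $\|x_i-c\|\le 2F+2$, for large $U$ every query returns the strict order $1,\dots,n$. Also, for large $U$,
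$$\mathrm{cost}(P)=(k-1)(z-1)+V\le(k-1)z.$$

By (1), a good candidate has an ordering with $\sum_{j\ge2}\|c_j-m_j\|^2\le\epsilon(k-1)$. Fix $j\ge2$, and let $\lambda_i$ be the weights of $c_j$. The $\mathbf f_j$ coordinate shows that the total weight outside $P_j$ is less than $\gamma$.

Let $M_j$ now count the indices with $\lambda_i\ge\gamma$. They all lie in $P_j$, and their total weight is at least $1-(z+1)\gamma=1-\frac1{2z}$. Hence $M_j\ge1$ and
$$\|c_j-m_j\|^2\ge\sum_{i\in P_j}\Big(\lambda_i-\frac1z\Big)^2\ge\frac{(1-\frac1{2z})^2}{M_j}-\frac1z\ge\frac1{M_j}-\frac2z .$$
By (12), $\sum_{j\ge2}M_j\ge\kappa$.

A fixed candidate has at most $k/\gamma$ indices that receive weight at least $\gamma$ from some center. If it is good, at least $\kappa$ of them lie in $P_2\cup\dots\cup P_k$. By (10), this has probability at most $(k^2z/(\gamma n))^\kappa$. □

The bounds combine into the main result.

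**Theorem 1.** *Fix $k\ge2$, $\epsilon>0$ and $1\le p<\infty$. As $n\to\infty$, the following hold for $(1+\epsilon)$-approximate rank-based algorithms.*

1. *Let $p\le2$, $\epsilon\le1$ and $\alpha=(1-\epsilon)(k-1)$. Then $L_p(n,k,\epsilon)$ is $\Omega((\log n)^{\lceil\alpha\rceil})$ and $O((\log n)^{\lfloor\alpha\rfloor+1})$. In particular, if $\epsilon(k-1)$ is not an integer, then*
$$L_p(n,k,\epsilon)=\Theta\big((\log n)^{\lceil(1-\epsilon)(k-1)\rceil}\big).$$
2. *If $p\le2$ and $\epsilon>1$, then $L_p(n,k,\epsilon)=O(1)$.*
3. *On certain inputs, $O(1)$ candidate sets suffice.*
4. *Let $p\le2$. If all weights are multiples of $1/D$ for a fixed $D$, then $\Omega((\log n)^{k-1})$ candidate sets are needed, even on certain inputs. For a suitable $D=D(k,\epsilon)$, this order suffices on all inputs.*
5. *If $p>2$, then $L_p(n,k,\epsilon)=\Theta(n^\kappa)$.*

**Proof.** The lower bound in part 1 is Lemma 8, and it is trivial for $\epsilon=1$. For the upper bound, take $s=\lfloor\alpha\rfloor+1\le k-1$. Then $1-\frac s{k-1}<\epsilon$. Since $V\le W$, Lemma 4 with a sufficiently small $\eta$ gives the claim. The same argument with $s=0$ proves part 2.

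On certain inputs, $V=0$ and $\rho_i$ does not depend on $p$. So Lemma 4 with $s=0$ proves part 3.

The lower bound in part 4 is Lemma 9. For the upper bound, take $s=k-1$. Then **rMeans** never invokes Lemma 3, and all its weights are multiples of $1/M$. Part 5 is Lemma 10. □

## 7. Conclusions

For fixed $k\ge2$ and $\epsilon<1/(k-1)$, the factor $n$ in the collection size of [5] can be replaced by $(\log n)^{k-1}$, and no rank-based algorithm does better. As $\epsilon$ grows, the optimal exponent drops by one at each multiple of $1/(k-1)$, and it is zero for $\epsilon>1$. When weights are unrestricted, this dependence on $n$ is caused by uncertainty, since it disappears on certain points. The lower bounds do not apply to algorithms that read the coordinates of the means.

Two questions remain open. The first is the exact order at the values $\epsilon=j/(k-1)$, $1\le j\le k-1$. The second concerns the number of queries. For $s<k-1$, our algorithm makes finitely many, but we have not bounded their number in terms of $n$, $k$ and $\epsilon$ alone.
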